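\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks

\newcommand{\pr}{{\rm pr}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\T}{{\scriptscriptstyle\top}}
\newcommand{\dto}{\overset{d}{\rightarrow}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{lemma}{Lemma}

\begin{document}

\begin{center}
{\large\bf A Short Proof of Asymptotic Normality for Estimators\\ from Nonignorable Non-Probability Survey Samples}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\hrule

{\small
\begin{quotation}
\noindent
Liu, Yuan, Li and Wu (2024) proposed three estimators of a finite population mean for non-probability samples in which participation depends on the response, and gave a normal limit for each. We derive all three limits, with the same variance formulas, by one short argument. Multiples of the two score functions are added to the estimation error so that its derivative in the model parameters vanishes asymptotically. What remains is a sum of two independent linear statistics, whose variance can be read off. Its mean, however, is not zero. We give a necessary and sufficient condition for this centring term to be negligible, show that it holds when the reference sampling fraction tends to zero, and show by example that it can fail otherwise.

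\vspace{0.3cm}
\noindent
KEY WORDS \ Design-based inference, inverse probability weighting, linearization, nonignorable participation, pseudo likelihood.
\end{quotation}
}

\hrule
\bigskip

\section{Introduction}\label{sec1}

Volunteer panels and other non-probability samples are cheap to collect, but the probabilities with which units enter them are unknown. These probabilities can be estimated if a reference probability sample records the same covariates. \citet{clw} did so by pseudo likelihood, assuming that participation is unrelated to the response once the covariates are given. \citet{wu} reviews the methods that rest on this assumption.

Less is known when participation depends on the response. \citet{km} treated the case in which the covariates are known for every population unit. \citet{lylw} extended the pseudo-likelihood method to nonignorable participation with a reference sample, and constructed inverse probability weighted (IPW), regression (REG) and augmented IPW (AIPW) estimators of the population mean $\mu_0$. Their main result, Theorem 2.4, states that each of these estimators satisfies
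\begin{equation}\label{target}
\sqrt N(\hat\mu-\mu_0)/\sigma\dto N(0,1)
\end{equation}
for an explicit $\sigma^2$. More recently, \citet{lmk} obtained normal limits for different, cross-fitted estimators under a semiparametric participation model.

The customary route to \eqref{target} is to stack the estimating equations for the mean and the model parameters, find the Jacobian and the covariance matrix of the system, and multiply out a sandwich formula \citep{binder,clw}. The block notation of \citet{lylw} points to this route, which calls for one system per estimator. We instead expand a single scalar function, after adding multiples of the scores to cancel its derivative. This device is not new. It goes back to \citet{neyman} and \citet{randles}, was used for survey data by \citet{kr}, and underlies the orthogonal equations of \citet{lmk}. For ignorable participation, \citet{seaman} cover several doubly robust and IPW estimators by one variance formula.

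This paper provides (1) one proof for all three estimators, which includes consistency of the parameter estimates and needs neither their joint limit distribution nor any covariance between estimating functions; (2) an explicit centring term, with a necessary and sufficient condition under which it can be dropped to give \eqref{target}; and (3) an example, with both models correctly specified, in which \eqref{target} fails for all three estimators.

The comparison with \citet{lylw} has one limitation. Their conditions C1--C7 and their proof are in a supplement that was not available to us. We therefore state our own conditions, and cannot say whether C1--C7 include a centring condition. The example shows that the usual smoothness, moment and design conditions do not suffice without one. No result of \citet{lylw} is used in our proofs.

Section \ref{sec2} sets up the estimators and states the theorem. Section \ref{sec3} examines the centring term, and Section \ref{sec4} comments on the scope of the argument. All proofs are in the Appendix.

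\section{Inferential Procedures}\label{sec2}

We first recall the models and estimators of \citet{lylw}. We then write the three estimators, and their three variances, in a common form.

\subsection{Problem setup}

Consider a sequence of finite populations $\{(x_i,y_i),\ i=1,\dots,N\}$ with $N\to\infty$, and let $\mu_0=N^{-1}\sum_{i=1}^Ny_i$. Both $x_i$ and $y_i$ are observed in a non-probability sample $\mS_A$, whose membership indicators are $R_i$. A probability sample $\mS_B$ supplies $x_i$ and the survey weight $d_i^B$. Unless stated otherwise, the populations are fixed and only the two samples are random.

The symbols $\e$ and $\pr$ refer to a model for $(x,y,R)$ with two properties.
\begin{itemize}
\item[(i)] The participation probability is $\pi^A=\pr(R=1\mid x,y)=1/w(x,y;\theta_0)$, where
\[
w(x,y;\theta)=1+\exp(\alpha+x^\T\beta+\gamma y),\qquad \theta=(\alpha,\beta^\T,\gamma)^\T\in\Theta.
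\]
\item[(ii)] Given $x$ and $R=1$, the response has density or mass function $f(y\mid x;\xi_*)$, a member of a family indexed by $\xi\in\Xi$.
\end{itemize}
Write $\phi=(\theta,\xi)$ and $\phi_*=(\theta_0,\xi_*)$. Note that $\pi^A$ is always evaluated at $\theta_0$. With integrals read as sums for discrete $y$, define the following functions of $x$ and $\phi$:
\[
c=\log\int e^{\gamma y}f\,dy,\qquad t=\alpha+x^\T\beta+c,\qquad
\pi=\frac1{1+e^t},\qquad m=\pi\int ywf\,dy.
\]
Then $\int wf\,dy=1/\pi$. At $\phi_*$ we have $\e(g\mid x)=\e(Rwg\mid x)=\pr(R=1\mid x)\int gwf\,dy$ for integrable $g(x,y)$, an identity familiar from \citet{ps}. Taking $g=1$ and $g=y$ gives
\begin{equation}\label{model}
\pi(x;\phi_*)=\pr(R=1\mid x),\qquad m(x;\phi_*)=\e(y\mid x).
\end{equation}

We also use $h=\nabla_\theta t=(1,x^\T,\nabla_\gamma c)^\T$, $h^A=(1,x^\T,y)^\T$ and $s=\nabla_\xi\log f$. If $x$ contains an instrumental variable, its coefficient is fixed at zero and the corresponding entries of $\theta$, $h$ and $h^A$ are omitted.

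\subsection{Estimation of the model parameters}

For a function $g(x,y;\phi)$, define three averages, each a function of $\phi$:
\[
\bP g=\frac1N\sum_{i=1}^Ng(x_i,y_i;\phi),\quad
\bA g=\frac1N\sum_{i\in\mS_A}g(x_i,y_i;\phi),\quad
\bB g=\frac1N\sum_{i\in\mS_B}d_i^Bg(x_i;\phi).
\]
The last is used only when $g$ does not involve $y$.

The estimator $\hat\xi$ maximizes $\bA\log f$ over $\Xi$. The estimator $\hat\theta$ maximizes the pseudo log-likelihood $\bB\log(1-\pi)-\bA t$ over $\Theta$, with $\xi=\hat\xi$. When $\hat\phi=(\hat\theta,\hat\xi)$ is an interior point, it is a zero of both scores
\[
U_\theta=\bB(\pi h)-\bA h,\qquad U_\xi=\bA s.
\]
Let $\xi_0$ maximize the census log-likelihood $\bP(\pi^A\log f)$. When interior, it solves the census equation $\bP(\pi^As)=0$. Put $\phi_0=(\theta_0,\xi_0)$, and let a subscript $i$ on a function denote its value at $(x_i,y_i;\phi_0)$. As in \citet{lylw}, let $\hbar_N=N^{-1}\sum_i(y_i-m_i)$ and, at $\phi_0$,
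\[
V_{22}=-\bP\{\pi(1-\pi)hh^\T\},\quad
V_{23}=-\bP\{\pi(1-\pi)h(\nabla_\xi c)^\T\},\quad
V_{33}=\bP(\pi^A\nabla^2_{\xi\xi^\T}\log f).
\]

\subsection{A common form for the estimators of the population mean}

Each of the three estimators is the value at $\hat\phi$ of $\bA(wp)/\bA w+\bB q/\bB1$, for a pair of functions $(p,q)$ listed in Table \ref{tab}. Split the target as $\mu_0=\mu_A+\mu_B$, where $\mu_A=N^{-1}\sum_ip_i$. Then
\begin{equation}\label{common}
\hat\mu-\mu_0=\left[\frac{\bA\{w(p-\mu_A)\}}{\bA w}+\frac{\bB(q-\mu_B)}{\bB1}\right]_{\phi=\hat\phi}.
\end{equation}
At $\phi_0$, define $e_N=\bP(p+q-y)$ and the row vectors
\[
D_\theta=\bP\{(1-\pi^A)(p-\mu_A)h^A+\nabla_\theta(p+q)\}^\T,\qquad
D_\xi=\bP\{\nabla_\xi(p+q)\}^\T.
\]
Table \ref{tab} gives the names these vectors have in \citet{lylw}. For IPW and AIPW we have $p+q=y$, so $e_N$ and the gradient terms vanish.

\begin{table}[ht]
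\centering
\caption{The three estimators as instances of \eqref{common}.}\label{tab}
\smallskip
\begin{tabular}{lccccccc}
\toprule
 & $p$ & $q$ & $\mu_A$ & $\mu_B$ & $D_\theta$ & $D_\xi$ & $e_N$\\
\midrule
IPW  & $y$   & $0$ & $\mu_0$   & $0$               & $V_{12}$  & $0$       & $0$\\
REG  & $0$   & $m$ & $0$       & $\mu_0$           & $V_{12e}$ & $V_{13e}$ & $-\hbar_N$\\
AIPW & $y-m$ & $m$ & $\hbar_N$ & $N^{-1}\sum_jm_j$ & $V_{12a}$ & $0$       & $0$\\
\bottomrule
\end{tabular}
\end{table}

The sum of the two numerators in \eqref{common} is unchanged at $\hat\phi$ if we add $-\lambda_1U_\theta+\lambda_2U_\xi$ to it. The multipliers that will cancel its derivative are
\begin{equation}\label{lambda}
\lambda_1=D_\theta V_{22}^{-1},\qquad \lambda_2=(\lambda_1V_{23}-D_\xi)V_{33}^{-1}.
\end{equation}
The adjusted sum is $F=\bA a+\bB b$, where
\begin{equation}\label{ab}
a=w(p-\mu_A)+\lambda_1h+\lambda_2s,\qquad b=q-\mu_B-\pi\lambda_1h.
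\end{equation}
Let $\mathbb V_B$ denote variance under the design of $\mS_B$, and set
\begin{equation}\label{sigma}
\sigma^2=\frac1N\sum_{i=1}^N\pi_i^A(1-\pi_i^A)a_i^2+\frac1N\mathbb V_B\Big(\sum_{i\in\mS_B}d_i^Bb_i\Big).
\end{equation}
Since $w_i=1/\pi_i^A$, the three rows of Table \ref{tab} turn \eqref{sigma}, term by term, into $\sigma^2_{IPW}$, $\sigma^2_{REG}$ and $\sigma^2_{AIPW}$ of \citet[Theorem 2.4]{lylw}. (For IPW they write $-b_i$ in place of $b_i$, which gives the same variance.)

\subsection{Regularity conditions and asymptotic properties}

Let $\mG_A$ consist of the entries of $w$, $wy$, $wm$, $h$ and $s$, and let $\mG_B$ consist of the entries of $1$, $m$ and $\pi h$. Write $\partial$ for the Jacobian with respect to $\phi$. Let $\mG$ be the finite set made up of these functions, their first partial derivatives in $\phi$, and the entries of $\pi\,\partial h$, $t$, $\log(1-\pi)$ and $\log f$.

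\begin{itemize}
\item[A1.] The $R_i$ are independent Bernoulli$(\pi_i^A)$ variables, independent of $\mS_B$. The weight $d_i^B$ is the reciprocal of the probability that $i\in\mS_B$.

\item[A2.] The set $\Theta\times\Xi$ is compact and has $\phi_*$ in its interior. The parameters are identifiable: $f(y\mid x;\xi)=f(y\mid x;\xi_*)$ almost surely only if $\xi=\xi_*$, and $t(x;\theta,\xi_*)=t(x;\theta_0,\xi_*)$ almost surely only if $\theta=\theta_0$.

\item[A3.] The members of $\mG_A\cup\mG_B$ are continuously differentiable in $\phi$. There are numbers $K_i$ with $\sum_iK_i=O(N)$ and $\max_iK_i=o(N)$, and a nondecreasing function $\omega$ with $\omega(0+)=0$, such that for all $g\in\mG$ and all $\phi,\phi'$,
\[
|g(x_i,y_i;\phi)|\le K_i,\qquad |g(x_i,y_i;\phi)-g(x_i,y_i;\phi')|\le K_i\,\omega(\|\phi-\phi'\|).
\]
In addition, $g_i^2\le K_i$ for $g\in\mG_A$.

\item[A4.] For each $g\in\mG$ and each fixed $\phi$, $\bP g\to\e g$ and $\bP(\pi^Ag)\to\e(Rg)$. If $g$ does not involve $y$, then $\bB g-\bP g=o_p(1)$.

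\item[A5.] For some sequence $n\le N$ with $n\to\infty$, the vector $G_N=\{\sqrt n(\bB g-\bP g)(\phi_0)\}_{g\in\mG_B}$ has a bounded covariance matrix $\Sigma_N$. Along any subsequence on which $\Sigma_N\to\Sigma$, we have $G_N\dto N(0,\Sigma)$.

\item[A6.] For large $N$ the inverses $V_{22}^{-1}$ and $V_{33}^{-1}$ exist and are bounded, and $\liminf n\sigma^2/N>0$.
\end{itemize}

Conditions A3 and A4 are moment bounds and pointwise laws of large numbers. They do not require the $\pi_i^A$ to be bounded away from zero. Condition A5 says that Horvitz--Thompson estimators from the reference sample are asymptotically normal, which has to be assumed when the design is unspecified. One may think of $n$ as the size of $\mS_B$, and take $n=N$ when its sampling fraction has a positive limit.

Finally, define
\[
\delta_N=\frac1N\sum_{i=1}^N(\pi_i^A-\pi_i)h_i,\qquad
\Delta_N=\lambda_1\delta_N+e_N,\qquad
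r_N=n^{-1/2}+\|\delta_N\|+|e_N|.
\]

\begin{theorem}\label{thm}
Let $\hat\mu$ be the IPW, REG or AIPW estimator, let $\sigma^2$ be given by \eqref{sigma}, and assume A1--A6.
\begin{itemize}
\item[(a)] There are random variables $Z_N\dto N(0,1)$ such that
\[
\hat\mu-\mu_0=N^{-1/2}\sigma Z_N+\Delta_N+o_p(r_N).
\]
\item[(b)] If $\delta_N$ and $e_N$ are $o(n^{-1/2})$, then $\sqrt N(\hat\mu-\mu_0)/\sigma\dto N(0,1)$.
\item[(c)] More generally, if $\delta_N$ and $e_N$ are $O(n^{-1/2})$, then $\sqrt N(\hat\mu-\mu_0-\Delta_N)/\sigma\dto N(0,1)$, and \eqref{target} holds if and only if $\sqrt N\Delta_N/\sigma\to0$.
\end{itemize}
\end{theorem}

\begin{remark}
The conclusion of (b) is that of Theorem 2.4 of \citet{lylw}. At $\phi_0$, the score $U_\theta$ has design expectation $-\delta_N$, and the sum of the numerators in \eqref{common} has design expectation $e_N$. The hypothesis of (b) thus says that the estimating equations are unbiased to first order, which a sandwich argument also presupposes.
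\end{remark}

\section{The Centring Term}\label{sec3}

The proof of Theorem \ref{thm} does not depend on this section, which asks when $\Delta_N$ can be ignored. If $\gamma_0=0$, then $\pi_i=\pi_i^A$ and $\delta_N=0$, so part (b) applies automatically to the IPW and AIPW estimators. If $\gamma_0\ne0$, the differences $\pi_i^A-\pi_i$ vanish only on average under the model.

\subsection{Populations generated by the model}

\begin{proposition}\label{prop1}
Let $(x_i,y_i)$, $i\ge1$, be independent draws from the model, with $y$, $h$ and $s$ square integrable at $\phi_*$. Suppose that A1--A6 hold for almost every such sequence, with a nonrandom $n$. Then $\delta_N$ and $e_N$ are $O_p(N^{-1/2})$ and, under the joint distribution of the population and the samples,
\begin{equation}\label{joint}
\sqrt N(\hat\mu-\mu_0)/\sigma=Z_N+\sqrt N\Delta_N/\sigma+o_p(1).
\end{equation}
If $n/N\to0$, then \eqref{target} holds under this distribution for all three estimators.
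\end{proposition}

\subsection{An example with a positive sampling fraction}

Let $x$ and $y$ be binary, with $x$ an instrumental variable, and take $\theta_0=(\alpha_0,\gamma_0)=(0,\log3)$. Thus $\pi^A=1/2$ when $y=0$ and $\pi^A=1/4$ when $y=1$. Let $f(y\mid x;\xi)$ equal $\xi$ if $y=x$ and $1-\xi$ otherwise. Give the cells $(x,y)=(0,0),(0,1),(1,0),(1,1)$ the probabilities $(4,4,2,8)/18$. Among participants the cells are then in the ratio $2:1:1:2$, so both models are correct, with $\xi_*=2/3$.

Let $\Theta$ be a closed ball centred at $\theta_0$ and let $\Xi=[0.6,0.7]$. Draw the samples as in A1, with units entering $\mS_B$ independently with probability $1/2$.

\begin{proposition}\label{prop2}
In this example, the following statements hold for each of the three estimators, with $n=N$.
\begin{itemize}
\item[(a)] Fixed populations with cell counts $(4k^2+2k,\,4k^2-4k,\,2k^2+2k,\,8k^2-4k)$, $k\to\infty$, satisfy A1--A6, and $\sqrt N(\hat\mu-\mu_0)/\sigma\dto N(\nu,1)$ for some $\nu>0$.
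\item[(b)] Populations of independent draws from the model satisfy A1--A6 almost surely, and under the joint distribution $\sqrt N(\hat\mu-\mu_0)/\sigma\dto N(0,1+\tau^2)$ for some $\tau>0$.
\end{itemize}
\end{proposition}

Hence a centring condition is needed whether \eqref{target} is read conditionally on the population or unconditionally.

\section{Additional Remarks}\label{sec4}

Identifiability and global maximization enter the proof of Theorem \ref{thm} only through consistency. If $\hat\phi$ is any consistent root of the score equations, and $\xi_0$ is any root of the census equation that tends to $\xi_*$, then the theorem holds with A3 and A4 imposed only on a closed ball around $\phi_*$. The proof also makes no use of the formula for $m$.

Proposition \ref{prop1} supports the use of the variance formulas of \citet{lylw} in the common situation where the reference sample is a small part of the population. With large sampling fractions, the term $\delta_N$ matters because the pseudo score is centred given the covariates but not given the whole population. The score of \citet{lmk} is centred given the population and has no such term. We have not considered sequences in which $\theta_0$ changes with $N$.

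\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section*{Appendix: Proofs}

\subsection*{A.1\quad Proof of Theorem \ref{thm}}

The lemma and Step 1 follow the classical consistency argument for maximizers; see \citet[Section 5.2]{vdv}.

\begin{lemma}
For $g\in\mG$, the averages $\bP g$ and $\bB g$ (when defined) converge to $\e g$, and the averages $\bP(\pi^Ag)$ and $\bA g$ converge to $\e(Rg)$. The convergence is in probability, uniformly in $\phi$, and the limits are continuous in $\phi$.
\end{lemma}

\begin{proof}
At a fixed $\phi$, the average $\bA g$ has mean $\bP(\pi^Ag)$ and variance at most $N^{-2}\sum_iK_i^2=o(1)$. So A4 gives pointwise convergence in all four cases. Between $\phi$ and $\phi'$, each average changes by at most $(\bP K+\bB K)\,\omega(\|\phi-\phi'\|)$, and $\bB K$ has mean $\bP K=O(1)$. Hence the limits are continuous, and convergence on finite nets of the compact parameter space implies uniform convergence.
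\end{proof}

\noindent\emph{Step 1: Consistency.}
Suppose that functions $M_N$ converge uniformly on a compact set to a continuous $M$ with a unique maximizer. The maximizers of $M_N$ converge to it, because the value of $M$ at any of them is within $2\sup|M_N-M|$ of $\max M$.

By the lemma, $\bA\log f$ and $\bP(\pi^A\log f)$ converge uniformly to $\e(R\log f)$. By Jensen's inequality and A2, this limit is maximized only at $\xi_*$. So $\hat\xi$ and $\xi_0$ both tend to $\xi_*$. The pseudo log-likelihood at $(\theta,\hat\xi)$ therefore converges, uniformly in $\theta$, to the value at $(\theta,\xi_*)$ of
\[
\e\{\log(1-\pi)-Rt\}=\e\{R\log\pi+(1-R)\log(1-\pi)\}.
\]
By \eqref{model}, Jensen's inequality and A2, this is maximized only at $\theta_0$. Thus $\phi_0\to\phi_*$, and $\hat\phi\to\phi_*$ in probability. As $\phi_*$ is interior, the census equation holds for large $N$, and both scores vanish at $\hat\phi$ with probability tending to one.

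\medskip
\noindent\emph{Step 2: Expansion and rate.}
Let $H(\phi)$ be any linear combination, with bounded nonrandom coefficients, of the $\bA g$ with $g\in\mG_A$ and the $\bB g$ with $g\in\mG_B$. Its design expectation $\bar H(\phi)$ is obtained by replacing $\bA g$ with $\bP(\pi^Ag)$ and $\bB g$ with $\bP g$. We have
\begin{align}
H(\phi_0)&=\bar H(\phi_0)+O_p(n^{-1/2}),\label{cheb}\\
H(\hat\phi)&=H(\phi_0)+\{\partial\bar H(\phi_0)+o_p(1)\}(\hat\phi-\phi_0),\qquad \partial\bar H(\phi_0)=O(1).\label{mvt}
\end{align}
The first line is Chebyshev's inequality, using $g_i^2\le K_i$ for the $\bA g$ and A5 for the $\bB g$. The second is the mean value theorem. Indeed, by the lemma and Step 1, each average in $\partial H$ at the intermediate point has the same finite limit as its counterpart in $\partial\bar H(\phi_0)$.

For the scores, $\bar U_\theta=\bP\{(\pi-\pi^A)h\}$ and $\bar U_\xi=\bP(\pi^As)$. Their values at $\phi_0$ are $-\delta_N$ and $0$. Since $\partial\pi=-\pi(1-\pi)\,\partial t$, their Jacobians at $\phi_0$ are
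\begin{equation}\label{jac}
\partial\bar U_\theta=(V_{22},V_{23})+\bP\{(\pi-\pi^A)\,\partial h\},\qquad \partial\bar U_\xi=(0,V_{33}).
\end{equation}
The extra term tends to $\e\{(\pi-R)\,\partial h\}$ at $\phi_*$. This is zero by \eqref{model}, because $h$ does not involve $y$. Up to $o(1)$, the joint Jacobian is therefore a bounded block triangular matrix, and its inverse is bounded by A6. Applying \eqref{cheb} and \eqref{mvt} to the scores, which vanish at $\hat\phi$, gives $\hat\phi-\phi_0=O_p(r_N)$.

\medskip
\noindent\emph{Step 3: Removing the estimated parameters.}
The constants $\mu_A$ and $\mu_B$ are bounded by A3, as $|y|\le|wy|$. So Step 2 applies to the four averages in \eqref{common}. At $\phi_0$ the numerators have expectations $0$ and $e_N$, and both denominators have expectation $1$. At $\hat\phi$ the numerators are therefore $O_p(r_N)$ and the denominators are $1+o_p(1)$. If $T$ denotes the sum of the numerators, it follows that $\hat\mu-\mu_0=T(\hat\phi)+o_p(r_N)$.

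Now $\bar T=\bP\{\pi^Aw(p-\mu_A)+q-\mu_B\}$. At $\theta_0$ we have $\pi^Aw=1$ and $\pi^A\nabla_\theta w=(1-\pi^A)h^A$, so $\partial\bar T(\phi_0)=(D_\theta,D_\xi)$. In particular, $\lambda_1$ and $\lambda_2$ are bounded. For $F=T-\lambda_1U_\theta+\lambda_2U_\xi$, equations \eqref{jac} and \eqref{lambda} give
\[
\partial\bar F(\phi_0)=(D_\theta-\lambda_1V_{22},\ D_\xi-\lambda_1V_{23}+\lambda_2V_{33})+o(1)=o(1).
\]
Since $F(\hat\phi)=T(\hat\phi)$ with probability tending to one, \eqref{mvt} yields
\begin{equation}\label{key}
\hat\mu-\mu_0=F(\phi_0)+o_p(r_N).
\end{equation}

\medskip
\noindent\emph{Step 4: The normal limit.}
Recall that $F=\bA a+\bB b$. Its expectation at $\phi_0$ is $\bar T-\lambda_1\bar U_\theta+\lambda_2\bar U_\xi=e_N+\lambda_1\delta_N=\Delta_N$. Hence $F(\phi_0)=\Delta_N+N^{-1/2}\sigma Z_N$, where
\[
Z_N=\frac1{\sigma\sqrt N}\sum_{i=1}^N(R_i-\pi_i^A)a_i+\frac{\sqrt N}{\sigma}(\bB b-\bP b)(\phi_0).
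\]
The two terms are independent and centred, and by \eqref{sigma} their variances add to one.

By A6, $\sqrt N/\sigma=O(\sqrt n)$, and in particular $1/\sigma$ is bounded. By A3, $\max_i|a_i|=o(\sqrt N)$. The independent summands of the first term are thus uniformly $o(1)$ and satisfy Lindeberg's condition. The second term is $u_N^\T G_N$ for a bounded nonrandom vector $u_N$. Every subsequence has a further subsequence on which $u_N$ and $\Sigma_N$ converge, so that $u_N^\T\Sigma_Nu_N\to v$, say. Along it, the first term tends to $N(0,1-v)$ by Lindeberg's theorem and the second to $N(0,v)$ by A5. Therefore $Z_N\dto N(0,1)$, and \eqref{key} proves (a).

If $r_N=O(n^{-1/2})$, multiplying (a) by $\sqrt N/\sigma$ leaves a remainder $o_p(1)$. This proves (c), since a nonrandom shift preserves the limit $N(0,1)$ exactly when it tends to zero. Part (b) follows from (c) because $\lambda_1$ is bounded. \qed

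\subsection*{A.2\quad Proof of Proposition \ref{prop1}}

Letting $N\to\infty$ in the census equation shows that $\e(\pi^As)=0$ at $\xi_*$. Hence $\bP(\pi^As)(\xi_*)=O_p(N^{-1/2})$. By the mean value theorem and the lemma, almost surely
\[
0=\bP(\pi^As)(\xi_*)+\{V_{33}+o(1)\}(\xi_0-\xi_*),
\]
so $\xi_0-\xi_*=O_p(N^{-1/2})$. By A3, replacing $\xi_0$ with $\xi_*$ changes $\delta_N$ and $\hbar_N$ by $O(\|\xi_0-\xi_*\|)$. After this replacement they are averages of independent, identically distributed, square integrable variables, which have mean zero by \eqref{model}. Thus $\delta_N$, $e_N$ and $\Delta_N$ are $O_p(N^{-1/2})$, and $r_N=O_p(n^{-1/2})$.

Theorem \ref{thm}(a) holds conditionally on almost every sequence of units, and hence jointly by bounded convergence. Multiplying it by $\sqrt N/\sigma=O_p(\sqrt n)$ gives \eqref{joint}, in which the middle term is $O_p(\sqrt{n/N})$. \qed

\subsection*{A.3\quad Proof of Proposition \ref{prop2}}

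Near $(4,4,2,8)/18$, the quantities $\xi_0$, $\delta_N$, $e_N$, $\Delta_N$ and $\sigma^2$ are smooth functions of the four cell proportions. We evaluate them along the curve
\[
(4+2\epsilon,\ 4-4\epsilon,\ 2+2\epsilon,\ 8-4\epsilon)/(18-4\epsilon).
\]
Weighting by $\pi^A$ puts the cells in the ratio $(2+\epsilon):(1-\epsilon):(1+\epsilon):(2-\epsilon)$, so $\xi_0=2/3$ for every $\epsilon$. At $\phi_0$ we then have
\[
\begin{array}{lll}
\pi(0)=3/8, & m(0)=1/2, & h(0)=(1,3/5)^\T,\\
\pi(1)=3/10, & m(1)=4/5, & h(1)=(1,6/7)^\T.
\end{array}
\]
Summing over the cells gives
\begin{equation}\label{ex}
\delta_N=\frac{2\epsilon\{\pi(0)h(0)+\pi(1)h(1)\}}{18-4\epsilon},\qquad
\hbar_N=-\frac{27\epsilon}{5(18-4\epsilon)}.
\end{equation}

At $\epsilon=0$ we have $\mu_0=2/3$ and $\nabla_\theta m=m(1-m)(1/4,3/4)^\T$, and the cell proportions multiplied by $1-\pi^A$ are $(2,3,1,6)/18$. Hence $D_\theta=(1,3)/18$ for IPW, and $D_\theta=(1,3)/20$ for REG and AIPW. With $\kappa_x=\pi(x)\lambda_1h(x)$, the equation $\lambda_1V_{22}=D_\theta$ becomes
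\[
\kappa_0\,(5,3)+\kappa_1\,(7,6)=-18D_\theta.
\]
So $(\kappa_0,\kappa_1)=(5/3,-4/3)$ for IPW, and $(\kappa_0,\kappa_1)=(3/2,-6/5)$ for REG and AIPW. By \eqref{ex}, $\Delta_N$ vanishes at $\epsilon=0$, and its derivative in $\epsilon$ there is
\begin{equation}\label{slopes}
1/27\ \text{ for IPW},\qquad 1/3\ \text{ for REG},\qquad 1/30\ \text{ for AIPW}.
\end{equation}

We next check A2--A6 for any sequence of populations whose cell proportions tend to $(4,4,2,8)/18$. Let $w_{(y)}$ be the value of $w$ at $y$. At $\xi_*$, the two numbers $1/\pi(x)=\{2w_{(x)}+w_{(1-x)}\}/3$ determine $w_{(0)}$ and $w_{(1)}$, and hence $\theta$. Since $f$ clearly determines $\xi$, A2 holds. All functions in $\mG$ are smooth and there are only four cells, so A3 holds with constant $K_i$. Conditions A4 and A5 follow from the convergence of the proportions, Chebyshev's inequality and Lindeberg's theorem. The limit of $V_{22}$ is nonsingular because $h(0)$ and $h(1)$ are linearly independent, and the limit of $V_{33}$ is negative. Finally, the second term of \eqref{sigma} equals $N^{-1}\sum_ib_i^2$, and $b_i\to-5/3$ at $x_i=0$ for all three estimators. So $\sigma$ has a finite positive limit and A6 holds.

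The populations in (a) lie on the curve, with $\epsilon=1/k$ and $\sqrt N\epsilon\to\sqrt{18}$. By \eqref{ex} and \eqref{slopes}, $\delta_N$ and $e_N$ are $O(N^{-1/2})$ and $\sqrt N\Delta_N/\sigma$ has a positive limit. Theorem \ref{thm}(c) gives the claim.

In (b), the cell proportions converge almost surely. They are also asymptotically normal, with a covariance matrix that is nonsingular on the tangent space of the simplex. By \eqref{slopes} and the delta method, $\sqrt N\Delta_N/\sigma\dto N(0,\tau^2)$ with $\tau>0$. This variable depends only on the population, while $Z_N\dto N(0,1)$ conditionally on almost every sequence of units. Their joint characteristic function therefore factorizes in the limit, and \eqref{joint} gives the claim. \qed

\end{document}
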